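# Sinkhorn Barycenters with Near-Minimal Support via Damped Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a method that builds a Sinkhorn barycenter one atom at a time can be almost as sparse as the best possible approximation. For the Frank-Wolfe algorithm of Luise, Salzo, Pontil and Ciliberto the answer is negative: it can need exponentially many iterations on a problem that one atom nearly solves. We show that damping the Sinkhorn potentials makes the answer positive. For arbitrary inputs and every $N$, the damped algorithm comes within $\delta$ of the best $N$-atom measure after $N(4\varepsilon/\delta+D^2/\delta^2)$ iterations, where $\varepsilon$ is the regularization and $D$ the largest cost. We also determine the exact trade-off between support size and error for barycenters of high-dimensional product measures, and the critical compression rate of every stationary ergodic input. The algorithm attains both.

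## 1 Introduction

Barycenters for the Sinkhorn divergence [5] average probability measures while respecting the geometry of the underlying space. In high dimension a grid is unaffordable, so one looks for a discrete approximation whose atoms can be placed freely. The size of its support then governs both the memory it takes and the cost of using it.

Luise, Salzo, Pontil and Ciliberto [15] build such approximations with a Frank-Wolfe (FW) scheme that adds one atom per iteration. They show that $48\varepsilon e^{3D/\varepsilon}/\delta$ iterations give accuracy $\delta$, and they use the case of a single input to compress images. Later methods work on a grid [8] or move a fixed number of particles [20], and the statistical error at fixed support size is studied in [17]. Related sampling bounds involve powers of $e^{D/\varepsilon}$ or covering numbers [18, 21, 6]. With the dimension and $\varepsilon$ fixed, coresets of polylogarithmic size exist [10]. To our knowledge, two questions have not been addressed: *i)* how many atoms a given barycenter problem requires, and *ii)* whether an incremental method can come close to that number on every instance.

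We answer the second question for arbitrary inputs, and the first up to a polynomial factor, with exact exponents in two high-dimensional models. Our algorithm applies relaxed greedy approximation [9] to a lifted version of the convex formulation in [8], with a quadratic penalty as in [22]. Its guarantee is similar in spirit to bicriteria results for $k$-median [14]. Second moments of densities serve as a complexity measure also in [13, 21]. The high-dimensional analysis borrows truncation and single-letter arguments from information theory [3, 7, 19], whose links with entropic transport appear in [2, 12]. Those works have no debiasing term, which is the main difficulty here.

**Contributions.** *i)* We show that the algorithm of [15] can be exponentially less sparse than the optimum. *ii)* We give a damped variant that competes with the best $N$-atom measure, for all $N$ at once, with no dependence on the dimension, the number of inputs or $1/\varepsilon$. *iii)* For product inputs we compute the optimal error at every exponential budget of atoms. In particular, solving a barycenter problem can take exponentially more atoms than compressing its solution. *iv)* We prove a coding theorem for stationary ergodic inputs, using a dimension-free lower bound on the Sinkhorn divergence in terms of marginals.

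Sec. 2 fixes notation and Sec. 3 states the problem and the negative result. Sec. 4 presents the algorithm, which is analyzed in Sec. 5. Sec. 6 works out examples and Sec. 7 lists open questions. Proofs are in the supplementary material.

## 2 Background

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\varepsilon>0$, and let $c:\mathcal X^2\to[0,D]$ be continuous and symmetric with $c(x,x)=0$. We assume that $K=e^{-c/\varepsilon}$ is a positive definite kernel and that it is universal, meaning that its reproducing kernel Hilbert space $\mathcal K$ is dense in $\mathcal C(\mathcal X)$. This covers $\|x-y\|^2$ and $\|x-y\|$. We write $K_x=K(x,\cdot)$.

For probability measures $\alpha,\beta$ and a coupling $\pi\in\Pi(\alpha,\beta)$, let $I(\pi)=\mathrm{KL}(\pi|\alpha\otimes\beta)$ be the mutual information. Set
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\ \langle c,\pi\rangle+\varepsilon I(\pi).$$
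For $v\in\mathcal C(\mathcal X)$, the Gibbs variational principle gives
$$T_\beta v(x):=-\varepsilon\log\int e^{(v-c(x,\cdot))/\varepsilon}d\beta=\min_r\int\big(c(x,\cdot)-v+\varepsilon\log r\big)\,r\,d\beta, \tag{1}$$
where $r$ ranges over probability densities with respect to $\beta$. We use the following standard facts.

**Proposition 1** (see [4] and [15, App. B]). *There are continuous potentials $(u,v)$, unique up to $(u+t,v-t)$, with $u=T_\beta v$ and $v=T_\alpha u$ on $\mathcal X$. The unique optimal plan $\pi_{\alpha\beta}$ has density $r_{\alpha\beta}=e^{(u\oplus v-c)/\varepsilon}$ with respect to $\alpha\otimes\beta$, and $\mathrm{OT}_\varepsilon(\alpha,\beta)=\langle u,\alpha\rangle+\langle v,\beta\rangle$. For all continuous $u',v'$,*
$$\mathrm{OT}_\varepsilon(\alpha,\beta)\ge\langle u',\alpha\rangle+\langle v',\beta\rangle-\varepsilon\log\iint e^{(u'\oplus v'-c)/\varepsilon}d\alpha\,d\beta. \tag{2}$$

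When $\alpha=\beta$ we can take $u=v$, and we denote this potential by $p_\alpha$.

**Sinkhorn divergence and entropy.** Up to normalization, the Sinkhorn entropy of [4, 16] is $H(\alpha)=\mathrm{OT}_\varepsilon(\alpha,\alpha)/\varepsilon$. The Sinkhorn divergence is
$$S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac\varepsilon2H(\alpha)-\tfrac\varepsilon2H(\beta)\ \ge0 .$$

**Product spaces.** On $\mathcal X^n$ we always use the cost $\sum_ic(x_i,y_i)$. It is bounded by $nD$ and its kernel $K^{\otimes n}$ is universal. For product measures the potentials, and hence $\mathrm{OT}_\varepsilon$ and $H$, add over coordinates.

## 3 Sparse Sinkhorn barycenters with Frank-Wolfe

Given inputs $\beta_1,\dots,\beta_m$ and positive weights $\omega_j$ summing to one, let
$$B(\alpha)=\sum_{j}\omega_jS_\varepsilon(\alpha,\beta_j).$$
This functional has a unique minimizer $\alpha^*$ (see Appendix A). Our benchmark is the smallest error achievable with $N$ atoms,
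$$G(N)=\inf\{B(\alpha):\ \#\operatorname{supp}\alpha\le N\}-B(\alpha^*).$$

**The undamped scheme.** Starting from a Dirac mass, the algorithm of [15] sets
$$\alpha_{k+1}=(1-\gamma_k)\alpha_k+\gamma_k\delta_{x_{k+1}},\qquad\gamma_k=\tfrac2{k+2},\qquad x_{k+1}\in\operatorname*{argmin}_{\mathcal X}\ \sum_j\omega_ju_j-p_{\alpha_k}, \tag{3}$$
where $u_j$ is the first potential of $(\alpha_k,\beta_j)$. It can be far from the benchmark even when every step is exact.

**Theorem 2.** *Let $\varepsilon=1$, $c(x,y)=\|x-y\|^2$ and $0<s\le1/20$. There are a finite set $\mathcal X$ with $D=12/s^2$ and a measure $\beta$ on it with $H(\beta)\le2s^2$ such that, for every $n$, the problem on $\mathcal X^n$ with the single input $\beta^{\otimes n}$ has $G(1)\le2s^2n$, while every run of (3) satisfies*
$$S_\varepsilon(\alpha_k,\beta^{\otimes n})\ge n/25\qquad\text{for all }2\le k\le e^{n/50}.$$

For $s^2=\delta/(2n)$, one atom is $\delta$-optimal and the largest cost is polynomial in $n/\delta$. Yet the error of (3) stays large for exponentially many iterations. The cause is that the potentials price an infinitesimal amount of mass. They make remote, unexplored points look attractive, although an atom of mass $\gamma_k$ placed there cannot realize the predicted gain.

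**Effective support size.** Our positive result uses the quantity
$$\chi(\alpha)=\max\Big\{\int e^{2p_\alpha/\varepsilon}d\alpha,\ \max_j\iint r_{\alpha\beta_j}^2\,d\alpha\,d\beta_j\Big\}.$$

**Lemma 3.** *For every $\alpha$, we have $\chi(\alpha)\le\min\{\#\operatorname{supp}\alpha,\ e^{D/\varepsilon}\}$. Moreover, $H(\alpha)$ and all the $I(\pi_{\alpha\beta_j})$ are at most $\log\chi(\alpha)$.*

## 4 Algorithm: damped Sinkhorn potentials

We modify the potentials so that they account for the mass $\gamma$ of the new atom. Besides $\alpha_k$, the algorithm stores a function $f\in\mathcal K$, which stands in for $e^{-p_{\alpha_k}/\varepsilon}$. It also stores densities $\rho_j$, which record how much of each $\beta_j$ the current atoms have claimed. Given a penalty $\tau>0$, let $v_j=(1-\gamma)\tau(1-\rho_j)$ and define
$$\tilde u_j(x)=\min_r\int\Big(c(x,\cdot)-v_j+\varepsilon\log r+\frac{\gamma\tau}2r\Big)\,r\,d\beta_j, \tag{4}$$
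$$\tilde p(x)=\varepsilon\max_{w>0}\Big(1+\log w-(1-\gamma)wf(x)-\frac\gamma2w^2\Big). \tag{5}$$
For $\gamma=0$ these reduce to $T_{\beta_j}v_j$ and $-\varepsilon\log f$.

> **Algorithm 1: Damped Sinkhorn Barycenter**
>
> **Input:** measures $\beta_j$, weights $\omega_j$, penalty $\tau>0$, precision $\Delta\ge0$.
>
> **Initialize:** $\alpha_0=0$, $f=0$, $\rho_j=1$.
>
> **For** $k=0,1,\dots$, with $\gamma=2/(k+2)$:
>
> 1. Find $x_{k+1}$ minimizing $\sum_j\omega_j\tilde u_j-\tilde p$ over $\mathcal X$ up to error $\Delta$.
> 2. Let $r_j$ and $w$ be the optimizers of (4) and (5) at $x_{k+1}$.
> 3. Update $f\leftarrow(1-\gamma)f+\gamma wK_{x_{k+1}}$ and $\rho_j\leftarrow(1-\gamma)\rho_j+\gamma r_j$.
> 4. Set $\alpha_{k+1}=(1-\gamma)\alpha_k+\gamma\delta_{x_{k+1}}$.

For $k\ge1$, the iterate $\alpha_k$ is a probability measure with at most $k$ atoms.

**Computing the damped potentials.** The maximizer in (5) is the positive root of $\gamma w^2+(1-\gamma)f(x)w=1$. By convexity, the minimizer in (4) is the continuous positive function solving
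$$\varepsilon\log r+\gamma\tau r=t+v_j-c(x,\cdot),$$
where the scalar $t$ is fixed by $\int r\,d\beta_j=1$. No Sinkhorn-Knopp iterations are needed. Both damped potentials are continuous in $x$.

As in [15], step 1 is a nonconvex problem over $\mathcal X$, which can be solved by enumeration when $\mathcal X$ is finite. Our results count iterations. They assume that this step and the integrals against $\beta_j$ are available.

## 5 Convergence analysis

We start with a bound that makes no assumption on the inputs.

**Theorem 4** (Oracle inequality). *For every $k\ge1$ and every probability measure $\alpha$, the iterates of Alg. 1 satisfy*
$$B(\alpha_k)\le B(\alpha)+\frac{2(\varepsilon+\tau)\chi(\alpha)}{k+2}+\frac{D^2}{8\tau}+\Delta .$$
*In particular, let $\tau=D^2/(4\delta)$ and $\Delta=0$. Then, simultaneously for all $N\ge 1$,*
$$B(\alpha_k)-B(\alpha^*)\le G(N)+\delta\qquad\text{whenever}\qquad k\ge N\Big(\frac{4\varepsilon}\delta+\frac{D^2}{\delta^2}\Big).$$

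The proof is in Appendix B. On the instances described after Thm. 2, Alg. 1 therefore reaches accuracy $2\delta$ in polynomially many iterations.

Taking $\alpha=\alpha^*$ shows that $e^{D/\varepsilon}(4\varepsilon/\delta+D^2/\delta^2)$ iterations always give accuracy $\delta$. This lowers the exponent $3D/\varepsilon$ of [15] to $D/\varepsilon$, at the price of a worse dependence on $\delta$. Sec. 6 shows that no method can lower it further.

**Product inputs.** We now evaluate the benchmark itself. Let $B_n$ and $G_n$ refer to the inputs $\beta_1^{\otimes n},\dots,\beta_m^{\otimes n}$ on $\mathcal X^n$, while $B$ and $\alpha^*$ still refer to $n=1$. For $R>0$ define
$$\Gamma(R)=\min\Big\{B(\alpha)-B(\alpha^*)+\varepsilon\sum_j\omega_j\mathrm{KL}(\pi_j|\pi_{\alpha\beta_j})+\frac\varepsilon2\big(H(\alpha)-R\big)_+\Big\}. \tag{6}$$
The minimum is over probability measures $\alpha$ on $\mathcal X$ and couplings $\pi_j\in\Pi(\alpha,\beta_j)$ with $I(\pi_j)\le R$.

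We call a sequence of runs of Alg. 1 on $\mathcal X^n$ *admissible* if $\Delta=0$, $\tau_n/n\to\infty$ and $\log\tau_n=o(n)$. One example is $\tau_n=n^2$.

**Theorem 5** (Optimal size-error trade-off). *Let $R>0$.*

*(i) For every $n$, $G_n(e^{nR})\ge n\Gamma(R)$.*

*(ii) For admissible runs and $k=\lfloor e^{nR}\rfloor$, $B_n(\alpha_k)-\min B_n=n\Gamma(R)+o(n)$.*

*(iii) $\Gamma(R)>0$ if and only if $R<R^*$, where*
$$R^*=\max\big\{H(\alpha^*),\ I(\pi_{\alpha^*\beta_1}),\dots,I(\pi_{\alpha^*\beta_m})\big\}.$$
*For $R>R^*$, $G_n(e^{nR})$ decays exponentially in $n$.*

Thus any fixed accuracy requires exactly $e^{nR^*+o(n)}$ atoms, and the same run of Alg. 1 is asymptotically optimal at every rate $R$. The formula for $R^*$ reflects two requirements: the atoms must reproduce the Sinkhorn entropy of the barycenter, and they must carry enough information about each input. Sec. 6 shows that either can dominate. The proof is in Appendix C.

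**Dependent coordinates.** For the compression problem $m=1$, independence is unnecessary. Let $\beta^{(n)}$ be the law of the first $n$ coordinates of a stationary ergodic process with values in $\mathcal X$. Since $H$ is subadditive (Appendix A), the rate
$$h=\lim_n H(\beta^{(n)})/n=\inf_nH(\beta^{(n)})/n$$
exists.

**Theorem 6** (Ergodic inputs). *If $R>h$, admissible runs with input $\beta^{(n)}$ satisfy $S_\varepsilon(\alpha_k,\beta^{(n)})=o(n)$ at $k=\lfloor e^{nR}\rfloor$. If $0\le R<h$, there is $a>0$ such that, for all large $n$, every $\alpha$ with at most $e^{nR}$ atoms has $S_\varepsilon(\alpha,\beta^{(n)})\ge an$.*

No mixing condition is required. For the converse we must show that a divergence of order $o(n)$ forces local statistics to agree. This cannot be read off from data processing, since $S_\varepsilon$ is a difference of terms of order $n$. The next result provides it. Here $\bar\alpha$ denotes the average of the $n$ coordinate marginals of $\alpha$.

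**Proposition 7.** *For every $g\in\mathcal C(\mathcal X)$ and $\eta>0$ there is $C<\infty$ such that, for all $n$ and all probability measures $\alpha,\beta$ on $\mathcal X^n$,*
$$|\langle g,\bar\alpha-\bar\beta\rangle|\le\eta+\frac Cn\,S_\varepsilon(\alpha,\beta).$$

Both statements are proved in Appendix D.

## 6 Examples

All the examples use the squared Euclidean cost on a convex domain.

**Worst case: vertices of a simplex.** Let $\mathcal X$ be a regular simplex with $q$ vertices and squared edge length $D$. Let $m=1$ and let $\beta$ be uniform on the vertices. Since $I(\pi_{\beta\beta})\le H(\beta)$ and $p_\beta$ is constant on the vertices,
$$R^*=H(\beta)=-\log\Big(\frac1q+\Big(1-\frac1q\Big)e^{-D/\varepsilon}\Big)\ \xrightarrow[q\to\infty]{}\ \frac D\varepsilon .$$
The largest cost on $\mathcal X^n$ is $nD$, so the worst-case exponent obtained from Thm. 4 is optimal.

**A compressible barycenter that needs many atoms.** Let $\varepsilon=1$, $s>0$, $q\ge2$ and $\mathcal X=[-qs,qs]$. Let $X$ have the uniform law $\alpha$ on $\{\pm s\}$. Given $X$, draw $Z_1,\dots,Z_q\in\{\pm s\}$ independently, with probabilities proportional to $e^{2Xz}$. Let $\beta_1$ be the law of $Y=\sum_iZ_i$, let $\beta_2=\delta_0$, and let $\omega_1=1/q$.

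The law of $(X,Y)$ has a density of the form in Prop. 1. Hence, up to constants,
$$u_1(x)=x^2-q\log\cosh(2sx),\qquad u_2(x)=x^2,\qquad p_\alpha(x)=x^2-\log\cosh(2sx).$$
The function $\sum_j\omega_ju_j-p_\alpha$ is constant, so $\alpha^*=\alpha$ by (A.3).

The independent coupling gives $H(\alpha^*)\le2s^2$. On the other hand, as $q\to\infty$ the sign of $Y$ reveals $X$, so $R^*\to\log2$. The barycenter $(\alpha^*)^{\otimes n}$ can thus be compressed at a rate of at most $2s^2$, while minimizing $B_n$ takes a rate close to that of its full support of $2^n$ points.

**The entropy alone gives no lower bound.** Let $\varepsilon=1$ and let $\beta$ be uniform on $\{\pm s\}^n\subset[-1,1]^n$, with $s=n^{-1/3}$. Then $H(\beta)=n(2s^2-\log\cosh2s^2)\to\infty$, whereas $S_\varepsilon(\delta_0,\beta)=\frac n2\log\cosh2s^2\to0$. So the converse statements in Thms. 5 and 6 do not follow from $H(\alpha)\le\log\#\operatorname{supp}\alpha$ alone.

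## 7 Conclusion

With damped potentials, Frank-Wolfe matches the best sparse approximation of a Sinkhorn barycenter up to an additive error $\delta$ and a polynomial factor in the number of atoms. Without damping it can lose an exponential factor. We do not know whether the overhead $D^2/\delta^2$ can be reduced, nor the critical rate for barycenters of several ergodic inputs. We have not tested the method numerically.

# Supplementary Material

**Appendix A** collects properties of the Sinkhorn entropy and proves Lemma 3. **Appendix B** analyzes Alg. 1 and proves Thm. 4. **Appendices C and D** treat product and ergodic inputs. **Appendix E** proves Thm. 2.

Dividing $c$, $D$, $\tau$ and $\Delta$ by $\varepsilon$, we assume throughout that $\varepsilon=1$ and drop it from the notation. We set $C_\beta=\frac12\sum_j\omega_jH(\beta_j)$.

## A The Sinkhorn entropy

Let $f_\alpha=e^{-p_\alpha}$ and $\mu_\alpha=e^{p_\alpha}\alpha$. This change of variables and the strict concavity below are known [4, 11]. We include the short arguments.

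The equation $p_\alpha=T_\alpha p_\alpha$ says that $f_\alpha=\int K_x\,d\mu_\alpha(x)$. Hence $\|f_\alpha\|_{\mathcal K}^2=\int f_\alpha\,d\mu_\alpha=1$. Since $K(x,x)=1$, we get $f_\alpha\le1$. Then $\mu_\alpha\ge\alpha$, which gives $f_\alpha\ge e^{-D}$. Thus $0\le p_\alpha\le D$. Moreover,
$$\int\frac g{f_\alpha}\,d\alpha=\langle g,f_\alpha\rangle_{\mathcal K}\le1\qquad\text{whenever }\|g\|_{\mathcal K}\le1, \tag{A.1}$$
with equality only for $g=f_\alpha$.

**Lemma A.1.** *We have*
$$H(\alpha)=\min\Big\{-2\int\log g\,d\alpha:\ g>0,\ \|g\|_{\mathcal K}\le1\Big\}, \tag{A.2}$$
*with unique minimizer $f_\alpha$. The functional $H$ is weakly upper semicontinuous and strictly concave. On a product space, $H$ of a measure is at most the sum of $H$ over its marginals.*

*Proof.* Since $H(\alpha)=-2\int\log f_\alpha\,d\alpha$, (A.2) and uniqueness follow from (A.1) and Jensen's inequality. As an infimum of continuous linear functionals, $H$ is concave and upper semicontinuous.

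If concavity is an equality at a point strictly between $\alpha$ and $\alpha'$, the minimizer at that point is optimal for both, so $f_\alpha=f_{\alpha'}$. Universality gives $\mu_\alpha=\mu_{\alpha'}$, hence $\alpha=\alpha'$.

For subadditivity, test (A.2) with the tensor product of the minimizers for the marginals, which has norm one. ∎

Let $(u_j,v_j)$ be the potentials of $(\alpha,\beta_j)$. For any $\alpha'$, (2) gives $\mathrm{OT}(\alpha',\beta_j)\ge\langle u_j,\alpha'\rangle+\langle v_j,\beta_j\rangle$, with equality at $\alpha'=\alpha$. So $\mathrm{OT}(\cdot,\beta_j)$ is convex and lower semicontinuous, and $B$ has a unique minimizer. Combining this inequality with (A.2) also yields
$$B(\alpha')\ge B(\alpha)+\Big\langle\sum_j\omega_ju_j-p_\alpha,\ \alpha'-\alpha\Big\rangle. \tag{A.3}$$

*Proof of Lemma 3.* Write $r=r_{\alpha\beta_j}$. Suppose first that $\alpha=\sum_{i=1}^Na_i\delta_{x_i}$ with distinct $x_i$ and $a_i>0$, and let $\mu_i=\mu_\alpha(\{x_i\})$. Then
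$$\mu_i^2\le\mu_if_\alpha(x_i)=a_i, \tag{A.4}$$
so $\int e^{2p_\alpha}d\alpha=\sum_i\mu_i^2/a_i\le N$. The marginal constraint gives $a_ir(x_i,\cdot)\le1$, so $\iint r^2\,d\alpha\,d\beta_j\le\sum_i\int r(x_i,\cdot)\,d\beta_j=N$.

For general $\alpha$, we have $f_\alpha\ge e^{-D}\mu_\alpha(\mathcal X)$, so $\int e^{2p_\alpha}d\alpha=\int f_\alpha^{-1}d\mu_\alpha\le e^D$. Also
$$r(x,y)=\frac{e^{u_j(x)}K(x,y)}{\int e^{u_j}K_y\,d\alpha}\le e^D\frac{e^{u_j(x)}}{\int e^{u_j}d\alpha}.$$
Integrating against $\pi_{\alpha\beta_j}$ gives $\iint r^2\,d\alpha\,d\beta_j\le e^D$. The last claim of the lemma is Jensen's inequality. ∎

## B The damped Frank-Wolfe algorithm

A *lifted atom* is a tuple $\theta=(x,w,r_1,\dots,r_m)$, where $x\in\mathcal X$, $w>0$ and $r_j$ is a bounded probability density with respect to $\beta_j$. Define
$$L(\theta)=\sum_j\omega_j\int\big(c(x,\cdot)+\log r_j\big)r_j\,d\beta_j-\log w,\qquad\Phi(\theta)=\Big(wK_x,\ \big(\sqrt{\tau\omega_j}\,(r_j-1)\big)_j\Big).$$
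The vector $\Phi(\theta)$ belongs to the Hilbert space $\mathcal K\oplus\bigoplus_jL^2(\beta_j)$.

A *lift* $\lambda$ is the law of a random lifted atom for which $\log w$ and the $r_j$ are uniformly bounded. Let $\alpha_\lambda$ be the law of its location $x$, and consider the convex functional
$$J(\lambda)=\mathbb E_\lambda L+\tfrac12\|\mathbb E_\lambda\Phi\|^2-\tfrac12-C_\beta .$$

**Lemma B.1.** *For every lift, $B(\alpha_\lambda)\le J(\lambda)+D^2/(8\tau)$.*

*Proof.* Let $(u,v)$ be the potentials of $(\alpha_\lambda,\beta_j)$ and let $\rho_j=\mathbb E_\lambda r_j$. Testing (1) with $r_j$ and averaging gives
$$\mathrm{OT}(\alpha_\lambda,\beta_j)\le\mathbb E_\lambda\int\big(c(x,\cdot)+\log r_j\big)r_j\,d\beta_j+\int v\,(1-\rho_j)\,d\beta_j .$$
The function $v=T_{\alpha_\lambda}u$ has oscillation at most $D$, and $1-\rho_j$ has mean zero. So the last term is at most
$$\frac D2\|\rho_j-1\|_{L^2(\beta_j)}\le\frac{D^2}{8\tau}+\frac\tau2\|\rho_j-1\|^2_{L^2(\beta_j)}.$$
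Next let $g=f_{\alpha_\lambda}$. From $\log(wg(x))\le wg(x)-1$ and $\|g\|_{\mathcal K}=1$ we get
$$-\tfrac12H(\alpha_\lambda)=\mathbb E_\lambda\log g(x)\le\langle g,\mathbb E_\lambda wK_x\rangle_{\mathcal K}-1-\mathbb E_\lambda\log w\le\tfrac12\|\mathbb E_\lambda wK_x\|_{\mathcal K}^2-\tfrac12-\mathbb E_\lambda\log w .$$
Add this to the $\omega$-weighted sum of the transport bounds. ∎

**Lemma B.2.** *Let $\lambda$ be a lift with $\mathbb E_\lambda\|\Phi\|^2\le V$. For $k\ge1$, Alg. 1 satisfies*
$$B(\alpha_k)\le J(\lambda)+\frac{2V}{k+2}+\frac{D^2}{8\tau}+\Delta .$$

*Proof.* Let $\theta_{k+1}$ be the lifted atom chosen in steps 1 and 2, and set $\lambda_{k+1}=(1-\gamma)\lambda_k+\gamma\delta_{\theta_{k+1}}$ with $\gamma=\gamma_k$. The choice of $\lambda_0$ is irrelevant because $\gamma_0=1$. For $k\ge1$ we have $\alpha_k=\alpha_{\lambda_k}$, $f=\mathbb E_{\lambda_k}wK_x$ and $\rho_j=\mathbb E_{\lambda_k}r_j$.

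Expand the square in $J((1-\gamma)\lambda_k+\gamma\delta_\theta)$. Up to terms independent of $\theta$, the result is $\gamma$ times
$$L(\theta)+(1-\gamma)\Big(wf(x)+\tau\sum_j\omega_j\int(\rho_j-1)r_j\,d\beta_j\Big)+\frac\gamma2\Big(w^2+\tau\sum_j\omega_j\int r_j^2\,d\beta_j\Big).$$
By (4) and (5), the minimum of this expression over $w$ and the $r_j$ is $\sum_j\omega_j\tilde u_j(x)-\tilde p(x)+1$. Hence $\theta_{k+1}$ minimizes it up to $\Delta$. Comparing with a random $\theta\sim\lambda$ gives
$$J(\lambda_{k+1})\le\mathbb E_{\theta\sim\lambda}J\big((1-\gamma)\lambda_k+\gamma\delta_\theta\big)+\gamma\Delta=J\big((1-\gamma)\lambda_k+\gamma\lambda\big)+\frac{\gamma^2}2\mathbb E_\lambda\|\Phi-\mathbb E_\lambda\Phi\|^2+\gamma\Delta .$$
By convexity, $e_k=J(\lambda_k)-J(\lambda)-\Delta$ satisfies $e_{k+1}\le(1-\gamma_k)e_k+\gamma_k^2V/2$. So $e_1\le V/2$, and $e_k\le2V/(k+2)$ follows by induction from $(k+1)(k+3)\le(k+2)^2$. Lemma B.1 completes the proof. ∎

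*Proof of Theorem 4.* Draw $x\sim\alpha$ and set $w=e^{p_\alpha(x)}$ and $r_j=r_{\alpha\beta_j}(x,\cdot)$. For this lift, $\mathbb E\,wK_x=f_\alpha$ and $\mathbb E\,r_j=1$, so $\|\mathbb E\Phi\|=1$. Also $\mathbb EL=\sum_j\omega_j\mathrm{OT}(\alpha,\beta_j)-\frac12H(\alpha)$. Thus $J(\lambda)=B(\alpha)$, and $\mathbb E\|\Phi\|^2\le(1+\tau)\chi(\alpha)$. Lemma B.2 gives the first claim.

For the second, apply Lemma 3 to an $\alpha$ with at most $N$ atoms. With the stated $\tau$ and $k$, each of the two error terms is at most $\delta/2$. ∎

In high dimension, $\chi$ can be dominated by rare events. We remove them by truncation. For $\Lambda\ge1$ and couplings $\pi_j\in\Pi(\alpha,\beta_j)$ with finite mutual information and densities $r_j$, set
$$\Psi=\sum_j\omega_j\big(\langle c,\pi_j\rangle+I(\pi_j)\big)-\frac12\int\min\{2p_\alpha,\log\Lambda\}\,d\alpha-C_\beta,\qquad\eta=\max_j\pi_j(r_j>\Lambda).$$

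**Lemma B.3.** *With $\Delta=0$, Alg. 1 satisfies*
$$B(\alpha_k)\le\Psi+\Big(D+1+\frac\tau2\Big)\eta+\frac{2(1+\tau)\Lambda}{k+2}+\frac{D^2}{8\tau}.$$

*Proof.* Draw $x\sim\alpha$ and set $w=\min\{e^{p_\alpha(x)},\sqrt\Lambda\}$. Since $K>0$ pointwise, $\|\mathbb E\,wK_x\|_{\mathcal K}\le\|f_\alpha\|_{\mathcal K}=1$.

Fix $j$ and drop it from the notation. Let
$$a(x)=\int r\mathbf 1_{r>\Lambda}\,d\beta(y),\qquad b(y)=\int r\mathbf 1_{r>\Lambda}\,d\alpha(x).$$
Both take values in $[0,1]$ almost everywhere and have mean $\pi(r>\Lambda)\le\eta$. We use the probability density $r'=r\mathbf 1_{r\le\Lambda}+a(x)$, which has four properties.

- Its transport cost exceeds that of $r(x,\cdot)$ by at most $Da(x)$.
- It is a mixture of $r\mathbf 1_{r\le\Lambda}/(1-a)$ and $1$, with weights $1-a$ and $a$. By convexity and $\Lambda\ge1$,
$$\int r'\log r'\,d\beta\le\int_{r\le\Lambda}r\log r\,d\beta-(1-a)\log(1-a)\le\int r\log r\,d\beta+a .$$
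- We have $\mathbb Er'-1=\langle b,\beta\rangle-b$, so $\|\mathbb Er'-1\|^2_{L^2(\beta)}\le\langle b^2,\beta\rangle\le\eta$.
- We have $r'\le\Lambda+1$, so $\|r'-1\|^2_{L^2(\beta)}\le\Lambda$.

The resulting lift has $J\le\Psi+(D+1+\tau/2)\eta$ and $\mathbb E\|\Phi\|^2\le(1+\tau)\Lambda$. Apply Lemma B.2. ∎

**Lemma B.4.** *Let $0<R'<R$. For each $n$, take arbitrary inputs on $\mathcal X^n$, with objective $B_n$, and a measure and couplings as above with $\Lambda=e^{nR'}$. If $\eta_n\to0$, then admissible runs satisfy $B_n(\alpha_k)\le\Psi_n+o(n)$ at $k=\lfloor e^{nR}\rfloor$.*

*Proof.* Fix $R''\in(R',R)$. Apply Lemma B.3 with $nD$ in place of $D$, with $\lfloor e^{nR''}\rfloor$ iterations, and with the auxiliary penalty $n/\sqrt{\eta_n+1/n}$. All three error terms are $o(n)$. So there is a measure with at most $e^{nR''}$ atoms and objective at most $\Psi_n+o(n)$. Now apply Thm. 4 and Lemma 3 to the admissible run, with this measure as the competitor. ∎

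## C Barycenters of product measures

*Proof of Theorem 5.* By Prop. 1, $\mathrm{KL}(\pi_j|\pi_{\alpha\beta_j})=\langle c,\pi_j\rangle+I(\pi_j)-\mathrm{OT}(\alpha,\beta_j)$. The objective in (6) is therefore $W_R-B(\alpha^*)$, where
$$W_R(\alpha,\pi)=\sum_j\omega_j\big(\langle c,\pi_j\rangle+I(\pi_j)\big)-\tfrac12\min\{H(\alpha),R\}-C_\beta .$$
Since $I$ and $-H$ are weakly lower semicontinuous, the feasible set is compact and the minimum is attained.

(i) Let $\alpha$ be a probability measure on $\mathcal X^n$ and let $(X,Y)\sim\pi_j$ be its optimal coupling with $\beta_j^{\otimes n}$. Let $\bar\pi_j\in\Pi(\bar\alpha,\beta_j)$ be the average of the laws of $(X_i,Y_i)$. Then $\langle c,\pi_j\rangle=n\langle c,\bar\pi_j\rangle$.

The $Y_i$ are independent, and $I$ is convex when one marginal is fixed. Together with Lemma A.1, this gives
$$I(\pi_j)\ge\sum_iI(X_i;Y_i)\ge nI(\bar\pi_j),\qquad H(\alpha)\le nH(\bar\alpha).$$
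Hence $B_n(\alpha)\ge nB(\bar\alpha)$, and so $\min B_n=nB(\alpha^*)$, attained at $(\alpha^*)^{\otimes n}$.

If $\alpha$ has at most $e^{nR}$ atoms, Lemma 3 also gives $I(\pi_j)\le nR$ and $H(\alpha)\le nR$. Then $(\bar\alpha,\bar\pi)$ is feasible in (6) and $B_n(\alpha)\ge nW_R(\bar\alpha,\bar\pi)$.

(ii) Let $(\alpha,\pi)$ attain (6) and fix $t\in(0,1)$. Set $\pi_j'=(1-t)\pi_j+t\,\alpha\otimes\beta_j$ and $R'=(1-t/2)R$. Then $I(\pi_j')\le(1-t)I(\pi_j)<R'$.

Apply Lemma B.4 to $\alpha^{\otimes n}$ and the couplings $(\pi_j')^{\otimes n}$. Their log-densities are sums of i.i.d. terms of mean $I(\pi_j')$, and $2p_{\alpha^{\otimes n}}$ is a sum of bounded i.i.d. terms of mean $H(\alpha)$. By the law of large numbers, $\eta_n\to0$ and
$$\Psi_n/n\to W_{R'}(\alpha,\pi')\le W_R(\alpha,\pi)+tD+tR/4 .$$
Letting $t\to0$ gives the upper bound, and (i) gives the lower bound.

(iii) All the terms in (6) are nonnegative. They vanish together exactly when $\alpha=\alpha^*$, $\pi_j=\pi_{\alpha^*\beta_j}$ and $H(\alpha^*)\le R$. In view of the constraints $I(\pi_j)\le R$, this is possible if and only if $R\ge R^*$.

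Finally, let $R^*<R'<R$. Apply Lemma B.3 to $(\alpha^*)^{\otimes n}$ and its optimal couplings, with $\Lambda=e^{nR'}$ and $k=\lfloor e^{nR}\rfloor$. The functions $p_{\alpha^*}$ and $\log r_{\alpha^*\beta_j}$ are bounded. By Hoeffding's inequality, $\eta_n$ and $\Psi_n-nB(\alpha^*)$ are $O(e^{-an})$ for some $a>0$. With $\tau=e^{bn}$ and $0<b<\min\{a,R-R'\}$, every error term decays exponentially. ∎

## D Compression of ergodic inputs

*Proof of Proposition 7.* By universality and the Stone–Weierstrass theorem, sums of products of elements of $\mathcal K$ are dense in $\mathcal C(\mathcal X^2)$. Approximate $K(x,y)(g(x)+g(y))$ by such a sum and symmetrize. Since $K\ge e^{-D}$, we obtain a self-adjoint finite-rank operator $A$ on $\mathcal K$ with
$$\Big|\frac{\langle K_x,AK_y\rangle_{\mathcal K}}{K(x,y)}-g(x)-g(y)\Big|\le\frac\eta2\qquad\text{for all }x,y.$$
Define the kernel $Q_t(x,y)=\langle K_x,e^{tA}K_y\rangle_{\mathcal K}$. It equals $K(x,y)+t\langle K_x,AK_y\rangle_{\mathcal K}+O(t^2)$, uniformly in $x,y$. So there is $t_0>0$ such that
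$$0<Q_t(x,y)\le K(x,y)\,e^{t(g(x)+g(y))+\eta t_0}\qquad\text{for }t=\pm t_0. \tag{D.1}$$

Fix $t=\pm t_0$ and let $\hat g(x)=\sum_ig(x_i)$. Set $\mu=e^{p_\alpha-t\hat g}\alpha$ and $\nu=e^{p_\beta+t\hat g}\beta$. By (2),
$$S(\alpha,\beta)\ge t\langle\hat g,\beta-\alpha\rangle-\log\iint K^{\otimes n}d\mu\,d\nu .$$
The double integral is the inner product of the kernel embeddings of $\mu$ and $\nu$ in $\mathcal K^{\otimes n}$. It is unchanged if we apply $(e^{tA/2})^{\otimes n}$ to the first embedding and its inverse to the second. By Cauchy–Schwarz,
$$\iint K^{\otimes n}d\mu\,d\nu\le\Big(\iint Q_t^{\otimes n}d\mu\,d\mu\Big)^{1/2}\Big(\iint Q_{-t}^{\otimes n}d\nu\,d\nu\Big)^{1/2}\le e^{n\eta t_0}.$$
The last step uses (D.1): the tilts cancel, and what remains is $\|f_\alpha\|\,\|f_\beta\|=1$. Using both signs of $t$, we get $|\langle g,\bar\alpha-\bar\beta\rangle|\le\eta+S(\alpha,\beta)/(t_0n)$. ∎

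From now on, $(X_i)$ is the stationary ergodic process and $p_n=p_{\beta^{(n)}}$. The next lemma adapts the upper bound in the sandwich argument of [1].

**Lemma D.1.** $\mathbb E\big(2p_n(X_1,\dots,X_n)/n-h\big)_+\to0$.

*Proof.* Fix $\ell$. For each offset $t\in\{0,\dots,\ell-1\}$, cut the coordinates after position $t$ into complete consecutive blocks of length $\ell$. Let $g_t$ be the tensor product of $e^{-p_\ell}$ on these blocks and of $e^{-p_1}$ on each of the fewer than $2\ell$ remaining coordinates.

Each $g_t$ has norm one. By (A.1) and Markov's inequality, $p_n\le\sqrt n-\log g_t$ holds for all $t$ with probability at least $1-\ell e^{-\sqrt n}$. On this event, averaging over $t$ gives
$$p_n(X_1,\dots,X_n)\le\sqrt n+2\ell D+\frac1\ell\sum_{i=1}^{n-\ell+1}p_\ell(X_i,\dots,X_{i+\ell-1}).$$
By the ergodic theorem, $(2p_n/n-H(\beta^{(\ell)})/\ell)_+\to0$ in probability. The claim follows because $\ell$ is arbitrary and $0\le p_n/n\le D$. ∎

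*Proof of Theorem 6, direct part.* Let $h<R'<R$. Apply Lemma B.4 to $\beta^{(n)}$ and its optimal self-coupling. The log-density of this coupling is at most $p_n(x)+p_n(y)$, so $\eta_n\to0$ by Lemma D.1. By the same lemma, $\Psi_n=\frac12\int(2p_n-nR')_+\,d\beta^{(n)}=o(n)$. ∎

The converse uses two elementary facts.

- Changing the cost uniformly by at most $t$ changes $\mathrm{OT}$ by at most $t$.
- For a cost of the form $c(\phi(x),\psi(y))$, the value equals that of $c$ between the image measures. One inequality is data processing for $I$. The other follows by pulling back the density of a coupling.

*Proof of Theorem 6, converse.* Suppose that, along a subsequence, there are measures $\alpha$ on $\mathcal X^n$ with at most $e^{nR}$ atoms and $S(\alpha,\beta^{(n)})=o(n)$. We show that $R\ge h$.

Fix $\eta>0$. Choose a measurable $\psi:\mathcal X\to\mathcal X$ with finite range such that $|c(x,y)-c(x,\psi(y))|\le\eta$ for all $x,y$. Let $\tilde\beta^{(n)}$ be the law of $(\psi(X_1),\dots,\psi(X_n))$ and let $\sigma_n$ be its Shannon entropy. By the two facts, replacing $\beta^{(n)}$ with $\tilde\beta^{(n)}$ changes $\mathrm{OT}(\cdot,\beta^{(n)})$ by at most $n\eta$.

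Choose $\ell$ with $\sigma_\ell/\ell\le\inf_n\sigma_n/n+\eta$, and let $b=\lfloor n/\ell\rfloor$. Deleting the last $n-b\ell$ coordinates changes $S$ by at most $2\ell D$ and creates no atoms. We may therefore regard $\alpha$ as a measure on $(\mathcal X^\ell)^b$ with $S(\alpha,\beta^{(b\ell)})=o(n)$.

Let $\alpha^1,\dots,\alpha^b$ be its block marginals. Prop. 7, applied on the alphabet $\mathcal X^\ell$ with $g=p_\ell$, gives
$$\frac1b\sum_i\langle p_\ell,\alpha^i\rangle\to\langle p_\ell,\beta^{(\ell)}\rangle=\tfrac12H(\beta^{(\ell)}). \tag{D.2}$$

Let $(U,Y)$ be any coupling of $\alpha$ and $\tilde\beta^{(b\ell)}$, with blocks $(U^i,Y^i)$. The conditional Shannon entropy of $Y$ given $U$ is at most the sum of those of $Y^i$ given $U^i$. Hence
$$I(U;Y)\ge\sum_iI(U^i;Y^i)-(b\sigma_\ell-\sigma_{b\ell})\ge\sum_iI(U^i;Y^i)-b\ell\eta .$$
Thus $\mathrm{OT}(\alpha,\tilde\beta^{(b\ell)})\ge\sum_i\mathrm{OT}(\alpha^i,\tilde\beta^{(\ell)})-b\ell\eta$. Undo the quantization on both sides, and apply (2) with $u'=v'=p_\ell$:
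$$\mathrm{OT}(\alpha,\beta^{(b\ell)})\ge\sum_i\mathrm{OT}(\alpha^i,\beta^{(\ell)})-3b\ell\eta\ge\sum_i\langle p_\ell,\alpha^i+\beta^{(\ell)}\rangle-3b\ell\eta .$$
By (D.2) and $H(\beta^{(\ell)})\ge\ell h$, the right side is at least $n(h-3\eta)-o(n)$. Lemma 3 gives $H(\alpha)\le nR$. Therefore
$$0=\lim\frac1nS(\alpha,\beta^{(b\ell)})\ge h-3\eta-\frac R2-\frac h2 .$$
Letting $\eta\to0$ yields $R\ge h$. ∎

## E A lower bound for the undamped algorithm

*Proof of Theorem 2.* Let $M=1/s$ and $\kappa=5M^2+s^2$. Since $4M^2>\kappa/2$, we can choose $q\ge2$ with $1/q+e^{-4M^2}\le e^{-\kappa/2}$. Let $e_0,\dots,e_q$ be orthonormal. The set $\mathcal X$ consists of the *near* letters $\pm se_0$ and the *far* letters $M(\pm e_0+2e_i)$ for $1\le i\le q$. Its largest cost is $12M^2$.

Let $\beta$ be uniform on the near letters and $\zeta$ uniform on the far letters. For $x$ far and $y$ near, $\langle x,y\rangle=\pm1$ and $c(x,y)=\kappa-2\langle x,y\rangle\ge4M^2$.

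The independent coupling gives $H(\beta)\le2s^2$. Any $x\in\mathcal X^n$ made of near letters has $S(\delta_x,\beta^{\otimes n})\le2s^2n$, so $G(1)\le2s^2n$.

Now let $\alpha$ be any probability measure on $\mathcal X^n$ with atoms $z^1,\dots,z^N$, where $N\le e^{n/50}$. Let $(u,v)$ be the potentials of $(\alpha,\beta^{\otimes n})$, normalized by $\langle v,\beta^{\otimes n}\rangle=0$. Put $\varphi=u-p_\alpha$.

*Step 1: the minimum of $\varphi$ is very negative.* The function $r(x,y)=e^{2\langle x,y\rangle}/(\cosh2)^n$ is the density of a coupling of $\zeta^{\otimes n}$ and $\beta^{\otimes n}$. Testing (1) with it and averaging gives
$$\langle u,\zeta^{\otimes n}\rangle\le n(\kappa-\log\cosh2).$$
For every letter $z$, we have $\int e^{-c(\cdot,z)/2}d\zeta\le e^{-\kappa/2}\cosh1$. This is an equality if $z$ is near. If $z$ is far, the integral is at most $1/q+e^{-4M^2}$.

By (A.4), the atoms of $\mu_\alpha$ have mass at most one, so $\sqrt{f_\alpha}\le\sum_{a=1}^Ne^{-c(\cdot,z^a)/2}$. By Jensen's inequality,
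$$\langle p_\alpha,\zeta^{\otimes n}\rangle\ge-2\log\int\sqrt{f_\alpha}\,d\zeta^{\otimes n}\ge n(\kappa-2\log\cosh1)-2\log N .$$
Since $\log\cosh2-2\log\cosh1>0.45$ and $2\log N\le0.04\,n$, we obtain $\min\varphi\le-0.4\,n$.

*Step 2: a lower bound on $\varphi$.* Let $F(x)$ be the number of far letters of $x$, and let $\bar F=\langle F,\alpha\rangle$. For $y\in\operatorname{supp}\beta^{\otimes n}$ we have $|\langle x,y\rangle|\le F(x)+ns^2$. By (1), the constant $t=-\log\int e^{v(y)-\|y\|^2}d\beta^{\otimes n}(y)$ satisfies
$$\big|u(x)-\|x\|^2-t\big|\le2F(x)+2ns^2\qquad\text{for all }x.$$
Also $\langle u,\alpha\rangle=\mathrm{OT}(\alpha,\beta^{\otimes n})\ge\int\|x\|^2d\alpha-2\bar F-2ns^2$. Hence $t\ge-4\bar F-4ns^2$, and
$$u(x)\ge\|x\|^2-2F(x)-4\bar F-6ns^2 .$$

For $x,z\in\mathcal X^n$ we have $\|z\|^2\le5M^2F(z)+ns^2$ and $-\langle x,z\rangle\le M^2F(z)+F(x)+ns^2$. Since $p_\alpha=T_\alpha p_\alpha$ and $p_\alpha\ge0$, testing (1) with $r=1$ gives
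$$p_\alpha(x)\le\int c(x,z)\,d\alpha(z)\le\|x\|^2+7M^2\bar F+2F(x)+3ns^2 .$$
Therefore $\varphi(x)\ge-4F(x)-8M^2\bar F-9ns^2$.

Put $\sigma=s^2n/24$. If $\bar F\le\sigma$, Step 1 shows that every minimizer $x$ of $\varphi$ satisfies
$$4F(x)\ge\Big(0.4-\frac13-\frac9{400}\Big)n\ge4\sigma .$$

*Step 3: the iterates.* For $1\le k\le e^{n/50}$, the iterate $\alpha_k$ of (3) has at most $k$ atoms, so Steps 1 and 2 apply to it. The numbers $\bar F_k=\langle F,\alpha_k\rangle$ satisfy $\bar F_{k+1}=(1-\gamma_k)\bar F_k+\gamma_kF(x_{k+1})$, with $\gamma_k\le\gamma_1=2/3$.

If $\bar F_k>\sigma$, then $\bar F_{k+1}\ge\sigma/3$. Otherwise $\bar F_{k+1}\ge(1-\gamma_k)\bar F_k+\gamma_k\sigma$, which is at least $\sigma/3$ when $k=1$ or $\bar F_k\ge\sigma/3$. By induction, $\bar F_k\ge\sigma/3$ for $2\le k\le e^{n/50}$.

Each far letter costs at least $4M^2$ to transport, and $H(\alpha_k)\le\log k$ by Lemma 3. Thus
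$$S(\alpha_k,\beta^{\otimes n})\ge\frac{4M^2\sigma}3-\frac n{100}-s^2n\ge\Big(\frac1{18}-\frac1{100}-\frac1{400}\Big)n\ge\frac n{25}.\qquad∎$$
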